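\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\Que}{\mathrm{Queries}_T}

\title{Contextual Bandits with Preference-Based Active Queries:\\ A Short Analysis via a Single Width Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit contextual bandits in which the only feedback is a noisy comparison of two actions, given when the learner asks for it. Sekhari, Sridharan, Sun and Wu showed that their algorithm \textsc{AURORA} has regret $\widetilde O(\min\{\sqrt T,d/\Delta\})$ and makes $\widetilde O(\min\{T,d^2/\Delta^2\})$ queries in $T$ rounds, where $d$ is the eluder dimension and $\Delta$ is the gap. We give a short, self-contained proof of this theorem for the same algorithm. The proof bounds one random variable, the total width accumulated during uniform exploration, and reads the guarantees off it. The only result quoted without proof is Hoeffding's lemma. The dependence on the number of actions and on the confidence radius matches the original, and the hidden logarithmic factors disappear. A few more lines improve the dependence on the number of actions.
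\end{abstract}

\section{Introduction}

People often find it easier to compare two options than to score either one, but every comparison costs them time. A learner that relies on such feedback should therefore act well while asking rarely. \citet{sekhari2023contextual} formalized this goal for contextual bandits with adversarial contexts and general function classes. Their algorithm, \textsc{AURORA}, explores uniformly among the plausible actions until a budget runs out, and then switches to a form of inverse gap weighting. Their main result (Theorem~1 there) gives a worst-case regret bound, a gap-dependent regret bound and a gap-dependent query bound, although the algorithm is never told the gap.

The original proof uses twelve lemmas, three of them quoted from other papers. It sorts the confidence widths into about $2/\Delta$ bins and applies a concentration inequality and an eluder bound for each bin. It then identifies the parameters for which the algorithm never switches, and carries out one case analysis for the regret and another for the queries.

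We show that most of this work can be avoided. Our contributions are the following.
\begin{itemize}
\item \textbf{One quantity controls both objectives.} Let $W$ be the total width spent before the switch, $\gamma$ the budget, $\beta$ the confidence radius and $A$ the number of actions. We show that
\[
\Reg\le 25\beta\min\{\gamma,W\},\qquad \Que\le\max\{W/\Delta,\ \beta W^2/A\}.
\]
It is then enough to bound $W$. The no-switch lemma and the separate eluder argument for queries are not needed.
\item \textbf{The sum over scales is taken before any probability enters.} We bound the total width of the pairs actually played on every run. One elementary comparison inequality then transfers this bound to $W$, and the same inequality handles the rounds after the switch. There are no bins, no variance estimates and no appeal to Freedman's inequality.
\item \textbf{The bounds become sharper.} Theorem~\ref{thm:main} hides no logarithms. Theorem~\ref{thm:actions} lowers the factors $A^2$ and $A^3$ in the gap-dependent bounds to $A^{3/2}$ and $A^2$.
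\end{itemize}
We also make explicit an endpoint convention for the eluder dimension. The original proof uses it tacitly, and the theorem is false without it.

\subsection{Related works}

\paragraph{Contextual bandits with preference feedback.}
The algorithm, the theorem, the division into two phases and inequality \eqref{eq:key} are due to \citet{sekhari2023contextual}. A companion paper treats reward feedback \citep{sekhari2023selective}. We know of no other proof of the theorem. \citet{ji2024active} bound regret and queries for a different algorithm, with linear rewards, a known gap and regret charged to one action. \citet{benyahmed2026complexity} and \citet{zhang2026saturation} improve the dependence on the curvature of the link for general classes, using algorithms that receive feedback in every round.

\paragraph{Eluder dimension.}
Counting large widths by forming independent subsequences is the idea of \citet{russo2013eluder}, and \citet{foster2021instance} used it for gap-dependent regret. Lemma~\ref{lem:widths} is a one-pass form of that argument. Placing points into buckets one at a time appears in \citet{zhong2022gec} and \citet{he2024sample}, and integrating the count over scales is also standard \citep[e.g.,][]{pacchiano2024second}.

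\paragraph{Inverse gap weighting.}
This method goes back to \citet{abe1999associative} and \citet{foster2020beyond}. The convex program in \textsc{AURORA}, its feasibility and the one-round inequality in Lemma~\ref{lem:second} are due to \citet{saha2022efficient}. We prove both facts directly. For feasibility we adapt the potential that \citet{brown1950solutions} introduced for symmetric games.

\paragraph{Concentration.}
Lemma~\ref{lem:conf} is a version of a lemma of \citet{agarwal2013selective}, proved here by the exponential-moment argument familiar from least squares. Lemma~\ref{lem:compare} is a Chernoff bound for two adapted sums, and its proof uses the same product as \citet{koufogiannakis2014nearly}.

\section{Preliminaries}

The setting is that of \citet{sekhari2023contextual}. We write $[N]=\{1,\dots,N\}$, and $\cF-\cF=\{f-f':f,f'\in\cF\}$ for a class $\cF$. Logarithms are natural.

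\subsection{Contextual Bandits with Preference-Based Feedback}

Let $\cX$ be a set of contexts and $\cA=[A]$ a set of $A\ge2$ actions. In round $t\in[T]$ an adversary, who may use the past, reveals $x_t\in\cX$. The learner plays two actions $a_t,b_t$ and decides whether to query ($Z_t=1$) or not ($Z_t=0$). Write $z_t=(x_t,a_t,b_t)$. A query returns $y_t\in\{-1,1\}$, which equals $1$ with conditional probability $\phi(f^\star(z_t))$. The link $\phi:[-1,1]\to[0,1]$ is known and $f^\star$ is unknown. The learner is given a class $\cF$ of functions $\cX\times\cA\times\cA\to[-1,1]$.

\begin{assumption}\label{asm:class}
The class $\cF$ contains $f^\star$. Each $f\in\cF$ is anti-symmetric, $f(x,a,b)=-f(x,b,a)$, and transitive: $f(x,a,b)>0$ and $f(x,b,c)>0$ imply $f(x,a,c)>0$.
\end{assumption}

The relation $f(x,a,b)>0$ is thus a strict partial order on a finite set. Fix a maximal element $\pi_f(x)$, so that $f(x,\pi_f(x),b)\ge0$ for all $b$. Put $a_t^\star=\pi_{f^\star}(x_t)$ and $r_t(a)=f^\star(x_t,a_t^\star,a)\in[0,1]$. With $R_t=r_t(a_t)+r_t(b_t)$, the two objectives are
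\[
\Reg=\sum_{t=1}^TR_t,\qquad \Que=\sum_{t=1}^TZ_t .
\]

\subsection{Link Function and Online Regression Oracle}

The link is the derivative of an $\alpha$-strongly convex function $\Phi$:
\begin{equation}\label{eq:convex}
\Phi(u')-\Phi(u)\ge\phi(u)(u'-u)+\tfrac\alpha2(u'-u)^2\qquad\text{for }u,u'\in[-1,1].
\end{equation}
The associated loss is $\ell_\phi(u,y)=\Phi(u)-u(y+1)/2$. An online regression oracle receives the queried examples. Before round $t$ it supplies an anti-symmetric predictor $f_t$ with values in $[-1,1]$, which need not belong to $\cF$.\footnote{Anti-symmetry of $f_t$ serves only to make the algorithm well defined. The original analysis needs it for the same purpose.}

\begin{assumption}\label{asm:oracle}
The regret of the oracle on the examples it receives is at most a known $\Upsilon\ge0$. That is, $\sum_{t:Z_t=1}\big(\ell_\phi(f_t(z_t),y_t)-\ell_\phi(f(z_t),y_t)\big)\le\Upsilon$ for all $f\in\cF$.
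\end{assumption}

\section{Contextual Bandits with Preference-Based Active Queries}

Algorithm~\ref{alg:aurora} restates \textsc{AURORA}. It keeps the functions that agree with the oracle's past predictions, and it queries when these functions disagree about the best action. If $\cF_t$ is ever empty, which happens only on the failure event, let it play arbitrarily without querying.

\begin{algorithm}[ht]
\caption{\textsc{AURORA} \citep{sekhari2023contextual}}\label{alg:aurora}
\begin{algorithmic}[1]
\REQUIRE Class $\cF$ and radius $\beta$. Put $\gamma=\sqrt{AT/\beta}$.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$ and set $\cF_t=\{f\in\cF:\sum_{s<t}Z_s(f(z_s)-f_s(z_s))^2\le\beta\}$.
\STATE Set $\cA_t=\{\pi_f(x_t):f\in\cF_t\}$ and $Z_t=\ind\{|\cA_t|>1\}$.
\IF{$Z_t=0$}
\STATE Play the action in $\cA_t$ as both $a_t$ and $b_t$, and keep $f_{t+1}=f_t$.
\ELSE
\STATE Set $w_t=\sup\{g(x_t,a,b):a,b\in\cA_t,\ g\in\cF_t-\cF_t\}$ and $\lambda_t=\ind\{\sum_{s<t}Z_sw_s\ge\gamma\}$.
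\STATE If $\lambda_t=0$, let $p_t$ be uniform on $\cA_t$. Otherwise let $p_t$ be any distribution on $\cA_t$ with
\begin{equation}\label{eq:program}
\sum_bf_t(x_t,a,b)p_t(b)+\frac{2}{\gamma p_t(a)}\le\frac{5A}{\gamma}\qquad\text{for all }a\in\cA_t .
\end{equation}
\STATE Draw $a_t,b_t\sim p_t$ independently, query $y_t$, and give $(z_t,y_t)$ to the oracle to get $f_{t+1}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma, applied to the matrix $(f_t(x_t,a,b))_{a,b\in\cA_t}$, shows that \eqref{eq:program} always has a solution.

\begin{lemma}\label{lem:feasible}
For every anti-symmetric $n\times n$ matrix $M$ and every $\gamma>0$, some positive probability vector $p$ satisfies $(Mp)_a+2/(\gamma p_a)\le2n/\gamma$ for all $a\in[n]$.
\end{lemma}

\subsection{Theoretical Analysis}

The guarantees depend on the gap and on the eluder dimension.

\begin{assumption}[Uniform gap]\label{asm:gap}
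The gap $\Delta=\inf_x\min_{a\ne\pi_{f^\star}(x)}f^\star(x,\pi_{f^\star}(x),a)$ is positive.
\end{assumption}

\begin{definition}[Eluder dimension; \citealp{russo2013eluder}]
Points $\zeta_1,\dots,\zeta_n\in\cX\times\cA\times\cA$ form an \emph{$\epsilon$-eluder sequence} if there are $g_1,\dots,g_n\in\cF-\cF$ with
\[
\sum_{j<i}g_i(\zeta_j)^2\le\epsilon^2\quad\text{and}\quad g_i(\zeta_i)>\epsilon\qquad\text{for all }i .
\]
We call the numbers $g_i(\zeta_i)$ its \emph{values}. For $\rho>0$, $\dim_E(\cF,\rho)$ is the greatest length of an $\epsilon$-eluder sequence with $\epsilon\ge\rho$.
\end{definition}

Equivalently, $\dim_E(\cF,\Delta)$ is the greatest length of an eluder sequence, at any $\epsilon>0$, whose values all exceed $\Delta$ (replace $\epsilon$ by $\max\{\epsilon,\Delta\}$). We write $d$ for this dimension \emph{with the endpoint included}: the greatest length of an eluder sequence, at any $\epsilon>0$, whose values are all at least $\Delta$.

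\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{asm:class}--\ref{asm:gap} hold. Let $\delta\in(0,1)$ and $\beta\ge4\Upsilon/\alpha+2\log(3/\delta)/\alpha^2$. With probability at least $1-\delta$, Algorithm~\ref{alg:aurora} satisfies
\[
\Reg\le25\min\left\{\sqrt{AT\beta},\ \frac{41A^2\beta^2d}{\Delta}\right\},\qquad
\Que\le\min\left\{T,\ \frac{41^2A^3\beta^3d^2}{\Delta^2}\right\}.
\]
If $\cF$ has no ties, meaning $f(x,\pi_f(x),b)>0$ for all $f\in\cF$, $x\in\cX$ and $b\ne\pi_f(x)$, then $d$ may be replaced by $\dim_E(\cF,\Delta)$.
\end{theorem}

The original radius, $\beta=4\Upsilon/\alpha+(16+24\alpha)\alpha^{-2}\log(4\delta^{-1}\log T)$, meets the hypothesis for every $T\ge2$. This choice gives Theorem~1 of \citet{sekhari2023contextual}, with absolute constants in place of $\widetilde O$.

\paragraph{The endpoint.}
We have $\dim_E(\cF,\Delta)\le d\le\dim_E(\cF,\rho)$ for every $\rho<\Delta$. The convention therefore matters only if $\cF$ has ties and $\Delta$ is exactly a jump of the step function $\dim_E(\cF,\cdot)$. The original statement is written with $\dim_E(\cF,\Delta)$, but its proof includes the endpoint too: it applies a count of widths larger than $\Delta$ to widths that are at least $\Delta$. Appendix~\ref{app:endpoint} shows that the statement can fail if the endpoint is excluded.

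\paragraph{Intuition of proofs.}
The eluder dimension limits the total width of the played pairs to $O(\beta d/\Delta)$, once widths below $\Delta$ are ignored. Uniform sampling plays the widest pair with probability at least $1/A^2$, so $W=O(A^2\beta d/\Delta)$. The first phase has regret at most $2W$ and at most $W/\Delta$ queries. The second phase has regret $O(\beta\gamma)$, and the whole horizon is $T=\beta\gamma^2/A$. Since the second phase occurs only if $\gamma\le W$, its costs are bounded in terms of $W$ as well.

\paragraph{Comparison to the original proof.}
Both proofs rest on the validity of the version space, on eluder counting and on inverse gap weighting, which are built into the algorithm. They differ in the order of the steps. \citet{sekhari2023contextual} pass from the widest pair to the played pair at each scale and then sum over the bins. We sum first, so we pass between the two only once. They also compare $\gamma$ with a deterministic bound to decide whether a switch can occur, and analyze each regime. We compare $\gamma$ with $W$ on the run itself, where the comparison is just the switching rule.

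\paragraph{Dependence on the number of actions.}
\citet{sekhari2023contextual} ask whether the powers of $A$ can be lowered. Any better bound on $W$ now improves both guarantees, and one is available at the cost of a logarithm.

\begin{theorem}\label{thm:actions}
Under the hypotheses of Theorem~\ref{thm:main}, let $\Lambda=\log(4/\Delta)$. With probability at least $1-\delta$,
\[
\Reg\le25\min\left\{\sqrt{AT\beta},\ \frac{30A^{3/2}\beta^2d\Lambda}{\Delta}\right\},\qquad
\Que\le\min\left\{T,\ \frac{30^2A^2\beta^3d^2\Lambda^2}{\Delta^2}\right\}.
\]
\end{theorem}

Complete proofs are in Appendices~\ref{app:prelim} and~\ref{app:proofs}.

\section{Discussion and Future Work}

The guarantees of \textsc{AURORA} follow from a bound on the width it spends while exploring uniformly. We have not revisited the lower bounds of \citet{sekhari2023contextual}, or their extensions to instances without a uniform gap and to imitation learning. They also conjecture that the dependence of the query bound on $d$ can be improved. We do not settle this. In our proof the square enters only through $T\le\beta W^2/A$, which charges a query to every round of a run that switches.

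\begin{thebibliography}{99}
\small

\bibitem[Abe and Long(1999)]{abe1999associative}
N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}, 1999.

\bibitem[Agarwal(2013)]{agarwal2013selective}
A.~Agarwal. Selective sampling algorithms for cost-sensitive multiclass prediction. In \emph{ICML}, 2013.

\bibitem[Ben Yahmed et~al.(2026)]{benyahmed2026complexity}
A.~Ben Yahmed, M.~Abeille, and C.~Calauz\`enes. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.

\bibitem[Brown and von Neumann(1950)]{brown1950solutions}
G.~W. Brown and J.~von Neumann. Solutions of games by differential equations. In \emph{Contributions to the Theory of Games I}. Princeton University Press, 1950.

\bibitem[Foster and Rakhlin(2020)]{foster2020beyond}
D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.

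\bibitem[Foster et~al.(2021)]{foster2021instance}
D.~J. Foster, A.~Rakhlin, D.~Simchi-Levi, and Y.~Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In \emph{COLT}, 2021.

\bibitem[He et~al.(2024)]{he2024sample}
J.~He, H.~Zhong, and Z.~Yang. Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. arXiv:2404.12648, 2024.

\bibitem[Hoeffding(1963)]{hoeffding1963probability}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Ji et~al.(2024)]{ji2024active}
K.~Ji, J.~He, and Q.~Gu. Reinforcement learning from human feedback with active queries. arXiv:2402.09401, 2024.

\bibitem[Koufogiannakis and Young(2014)]{koufogiannakis2014nearly}
C.~Koufogiannakis and N.~E. Young. A nearly linear-time PTAS for explicit fractional packing and covering linear programs. \emph{Algorithmica}, 70:648--674, 2014.

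\bibitem[Pacchiano(2024)]{pacchiano2024second}
A.~Pacchiano. Second order bounds for contextual bandits with function approximation. arXiv:2409.16197, 2024.

\bibitem[Russo and Van Roy(2013)]{russo2013eluder}
D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}, 2013.

\bibitem[Saha and Krishnamurthy(2022)]{saha2022efficient}
A.~Saha and A.~Krishnamurthy. Efficient and optimal algorithms for contextual dueling bandits under realizability. In \emph{ALT}, 2022.

\bibitem[Sekhari et~al.(2023a)]{sekhari2023contextual}
A.~Sekhari, K.~Sridharan, W.~Sun, and R.~Wu. Contextual bandits and imitation learning via preference-based active queries. arXiv:2307.12926, 2023. Conference version in \emph{NeurIPS}, 2023.

\bibitem[Sekhari et~al.(2023b)]{sekhari2023selective}
A.~Sekhari, K.~Sridharan, W.~Sun, and R.~Wu. Selective sampling and imitation learning via online regression. arXiv:2307.04998, 2023.

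\bibitem[Zhang et~al.(2026)]{zhang2026saturation}
C.~Zhang, X.~Li, Q.~Di, W.~Zhang, and Q.~Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011, 2026.

\bibitem[Zhong et~al.(2022)]{zhong2022gec}
H.~Zhong, W.~Xiong, S.~Zheng, L.~Wang, Z.~Wang, Z.~Yang, and T.~Zhang. GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962, 2022.

\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

Put $L=\log(3/\delta)$. Adding \eqref{eq:convex} for $(u,u')=(-1,1)$ and $(1,-1)$ gives $2\alpha\le\phi(1)-\phi(-1)\le1$. Hence
\[
\beta\ge8L\ge8 .
\]
Let $\E_t$ denote expectation given everything that precedes the draw of $a_t,b_t$. Suppose that $X_t$ is determined by the end of round $t$ and that $\E_t\exp(X_t)\le1$ for all $t$. Then $\E\exp(\sum_tX_t)\le1$, so by Markov's inequality
\begin{equation}\label{eq:markov}
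\textstyle\sum_tX_t\le L\quad\text{with probability at least }1-\delta/3 .
\end{equation}
Hoeffding's lemma \citep{hoeffding1963probability} states that $\E\exp(\theta\xi)\le\exp(\theta^2/8)$ for all real $\theta$, whenever $\xi$ has mean zero and lies in an interval of length one.

\begin{lemma}[Comparison]\label{lem:compare}
Let $U_t,V_t\in[0,B]$ be determined by the end of round $t$, with $\E_tU_t\le\E_tV_t$. With probability at least $1-\delta/3$, we have $\sum_tU_t\le2\sum_tV_t+3BL$.
\end{lemma}
\begin{proof}
Rescale so that $B=1$. For $u,v\in[0,1]$, convexity gives
\[
(3/2)^u(1/2)^v\le(1+u/2)(1-v/2)\le1+(u-v)/2 .
\]
So \eqref{eq:markov} applies to $X_t=U_t\log(3/2)-V_t\log2$. Divide by $\log(3/2)>0.4$.
\end{proof}

\section{Missing Proofs}\label{app:proofs}

\subsection{Supporting Lemmas}

Define the oracle's error and the truncated width of a pair by
\[
e_t(a,b)=(f_t-f^\star)(x_t,a,b),\qquad
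v_t(a,b)=\sup\{g(x_t,a,b):g\in\cF_t-\cF_t,\ g(x_t,a,b)\ge\Delta\},
\]
with $\sup\emptyset=0$. Their values at the queried pair are $\hat e_t=Z_te_t(a_t,b_t)$ and $\hat v_t=Z_tv_t(a_t,b_t)$. Let $S=\sum_t\hat e_t^{\,2}$.

\begin{lemma}[Version space]\label{lem:conf}
With probability at least $1-\delta/3$, we have $S\le\beta$, and hence $f^\star\in\cF_t$ for all $t$.
\end{lemma}
\begin{proof}
Let $\xi_t=(y_t+1)/2-\phi(f^\star(z_t))$ in query rounds and $\xi_t=0$ otherwise. By \eqref{eq:convex}, in a query round the loss of $f_t$ minus that of $f^\star$ is at least $\frac\alpha2\hat e_t^{\,2}-\hat e_t\xi_t$. Assumption~\ref{asm:oracle} therefore gives $\sum_t\hat e_t\xi_t\ge\alpha S/2-\Upsilon$. By Hoeffding's lemma, used conditionally on the past and $z_t$, \eqref{eq:markov} applies to $X_t=2\alpha\hat e_t\xi_t-\alpha^2\hat e_t^{\,2}/2$. It yields $L\ge\sum_tX_t\ge\alpha^2S/2-2\alpha\Upsilon$, so $S\le4\Upsilon/\alpha+2L/\alpha^2\le\beta$.
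\end{proof}

\begin{lemma}[Played widths]\label{lem:widths}
On every run, $\sum_t\hat v_t\le20\beta d/\Delta$.
\end{lemma}
\begin{proof}
Fix $\epsilon\in(0,2]$. For each round with $\hat v_t>\epsilon$, choose $g_t\in\cF_t-\cF_t$ with $g_t(z_t)>\epsilon$ and $g_t(z_t)\ge\Delta$. The definition of $\cF_t$ and the triangle inequality give $\sum_{s<t}Z_sg_t(z_s)^2\le4\beta$.

Start with $k=\lceil4\beta/\epsilon^2\rceil$ empty piles. Take these rounds in order, and put $t$ on the pile $P$ that minimizes $\sum_{s\in P}g_t(z_s)^2$. The minimum is at most $4\beta/k\le\epsilon^2$. Each pile is thus an $\epsilon$-eluder sequence with values at least $\Delta$, so
\begin{equation}\label{eq:count}
N(\epsilon):=|\{t:\hat v_t>\epsilon\}|\le kd\le5\beta d/\epsilon^2 .
\end{equation}
Every nonzero $\hat v_t$ lies in $[\Delta,2]$. Writing $u_+=\max\{u,0\}$, we obtain
\[
\sum_t\hat v_t\le2\sum_t(\hat v_t-\Delta/2)_+=2\int_{\Delta/2}^2N(\epsilon)\,\mathrm d\epsilon\le\frac{20\beta d}{\Delta}.\qedhere
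\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:feasible}}

\begin{proof}
Let $h_a(p)=(Mp)_a+2/(\gamma p_a)$ and $c=2n/\gamma$. The function $\Psi(p)=\sum_a(h_a(p)-c)_+^2$ is continuously differentiable on the open simplex and tends to infinity at its boundary, so it has a minimizer $p$. Suppose that $\Psi(p)>0$. Let $q$ be the probability vector proportional to $(h_a(p)-c)_+$, and put $u_a=q_a/p_a$. The derivative of $\Psi$ at $p$ in the direction $q-p$ is a positive multiple of
\[
q^\top M(q-p)-\frac2\gamma\sum_a(u_a^2-u_a)
=-\sum_aq_ah_a(p)+\frac2\gamma\sum_a(2u_a-u_a^2)
<-c+\frac{2n}{\gamma}=0,
\]
where we used $q^\top Mq=0$ and $2u-u^2\le1$. This contradicts minimality, so $\Psi(p)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $Q_1$ and $Q_2$ be the sets of query rounds with $f^\star\in\cF_t$ in which $\lambda_t=0$ and $\lambda_t=1$, respectively. Membership of $t$ in either set is decided before $a_t,b_t$ are drawn. Define
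\[
W=\sum_{t\in Q_1}w_t .
\]
In any round of $Q_1\cup Q_2$, the set $\cA_t$ contains $a_t^\star$ and at least one other action. Each other action $a\in\cA_t$ equals $\pi_f(x_t)$ for some $f\in\cF_t$. Then $f(x_t,a_t^\star,a)\le0$, and so
\begin{equation}\label{eq:key}
\Delta\le r_t(a)\le(f^\star-f)(x_t,a_t^\star,a)\le w_t .
\end{equation}

\begin{lemma}[First phase]\label{lem:first}
With probability at least $1-\delta/3$, we have $W\le41A^2\beta d/\Delta$.
\end{lemma}
\begin{proof}
We may assume $d\ge1$, since \eqref{eq:key} exhibits an eluder sequence of length one whenever $Q_1\ne\emptyset$. Let $t\in Q_1$. By \eqref{eq:key}, discarding the values below $\Delta$ does not change the supremum that defines $w_t$. As $p_t$ is uniform,
\[
w_t=\max_{a,b\in\cA_t}v_t(a,b)\le A^2\,\E_t\hat v_t .
\]
Apply Lemma~\ref{lem:compare} with $B=2A^2$, taking $(U_t,V_t)=(w_t,A^2\hat v_t)$ on $Q_1$ and $(0,0)$ elsewhere. By Lemma~\ref{lem:widths}, $W\le40A^2\beta d/\Delta+6A^2L$. Finally, $6L\le\beta\le\beta d/\Delta$.
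\end{proof}

\begin{lemma}[Second phase]\label{lem:second}
With probability at least $1-\delta/3$, we have $\sum_{t\in Q_2}R_t\le\gamma(20\beta+S/2+18L)$.
\end{lemma}
\begin{proof}
If $\gamma<A$, the sum is at most $2T=2\beta\gamma^2/A\le2\beta\gamma$. So assume $\gamma\ge A$, and let $t\in Q_2$. By the AM--GM inequality,
\[
r_t(b)=f_t(x_t,a_t^\star,b)-e_t(a_t^\star,b)
\le f_t(x_t,a_t^\star,b)+\frac{2}{\gamma p_t(a_t^\star)}+\frac\gamma8\,p_t(a_t^\star)\,e_t(a_t^\star,b)^2 .
\]
Average over $b\sim p_t$. The first two terms contribute at most $5A/\gamma$ by \eqref{eq:program}. The last contributes at most $\frac\gamma8\E_t\hat e_t^{\,2}$, because $a_t$ and $b_t$ are independent. Both actions have law $p_t$, so
\[
\E_tR_t\le\E_tV_t,\qquad\text{where}\quad V_t=10A/\gamma+\gamma\hat e_t^{\,2}/4\le10+\gamma\le6\gamma .
\]
Apply Lemma~\ref{lem:compare} with $B=6\gamma$ to $(R_t,V_t)$ on $Q_2$ and $(0,0)$ elsewhere, and use $AT/\gamma=\beta\gamma$.
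\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:conf}, \ref{lem:first} and~\ref{lem:second} all hold. Then every query round lies in $Q_1\cup Q_2$, and every other round plays $a_t^\star$ twice and has no regret. The switching rule, read at the last round of $Q_1$ and at the first round of $Q_2$, gives
\[
W\le\gamma+2,\qquad\text{and}\qquad\gamma\le W\ \text{ if }Q_2\ne\emptyset .
\]

\emph{Regret.} Since $\beta\ge8$ and $\beta\gamma=\sqrt{AT\beta}\ge4$, we have $\gamma+2\le\beta\gamma$. By \eqref{eq:key}, the rounds of $Q_1$ therefore cost at most $2W\le2\beta\min\{\gamma,W\}$. If $Q_2\ne\emptyset$, its rounds cost at most $23\beta\gamma=23\beta\min\{\gamma,W\}$, by Lemma~\ref{lem:second} with $S\le\beta$ and $L\le\beta/8$.

\emph{Queries.} If $Q_2=\emptyset$, there are at most $W/\Delta$ queries, by \eqref{eq:key}. Otherwise there are at most $T=\beta\gamma^2/A\le\beta W^2/A$.

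We have shown that
\begin{equation}\label{eq:master}
\Reg\le25\beta\min\{\gamma,W\},\qquad\Que\le\max\{W/\Delta,\ \beta W^2/A\}.
\end{equation}
The stated bounds follow from Lemma~\ref{lem:first} and $\Que\le T$.

If $\cF$ has no ties, the middle inequality in \eqref{eq:key} is strict. The same proof then applies with ``$>\Delta$'' in place of ``$\ge\Delta$'' in the definitions of $v_t$ and $d$, which turns $d$ into $\dim_E(\cF,\Delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:actions}}

\begin{proof}
Only Lemma~\ref{lem:first} changes, and again we may assume $d\ge1$. By \eqref{eq:count},
\[
\sum_t\hat v_t^{\,2}\le\frac43\sum_t\big(\hat v_t^{\,2}-\Delta^2/4\big)_+=\frac43\int_{\Delta/2}^22\epsilon N(\epsilon)\,\mathrm d\epsilon\le14\beta d\Lambda .
\]
Let $t\in Q_1$ and $n=|\cA_t|\ge2$. With probability $2(n-1)/n^2\ge1/A$, exactly one of $a_t,b_t$ is $a_t^\star$. In that case $\hat v_t\ge\Delta$, by \eqref{eq:key} and anti-symmetry. Also, $\hat v_t=w_t$ with probability at least $1/A^2$. Hence
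\[
\E_t\hat v_t^{\,2}\ge\max\{\Delta^2/A,\ w_t^2/A^2\}\ge\Delta w_t/A^{3/2}.
\]
Apply Lemma~\ref{lem:compare} with $B=4$ to $(\Delta w_t/A^{3/2},\hat v_t^{\,2})$ on $Q_1$ and $(0,0)$ elsewhere. With probability at least $1-\delta/3$, it gives $\Delta W/A^{3/2}\le28\beta d\Lambda+12L\le30\beta d\Lambda$. Substitute this into \eqref{eq:master}.
\end{proof}

\subsection{Necessity of the Endpoint}\label{app:endpoint}

Let $A=2$, $\cX=\{0,1,\dots,T\}$ and $\delta=1/2$, and break ties in favor of action~$2$. An anti-symmetric function is determined by its values at the points $(x,1,2)$. Let $f^\star(x,1,2)=1/2$ for all $x$, so that $\Delta=1/2$. Let $f^{(i)}$ agree with $f^\star$ except at context $i$, where $f^{(0)}(0,1,2)=-1/2$ and $f^{(i)}(i,1,2)=0$ for $i\ge1$. Take $\cF=\{f^\star,f^{(0)},\dots,f^{(T)}\}$.

A difference $g\in\cF-\cF$ can exceed $1/2$ only at $(0,1,2)$ or $(0,2,1)$, and $|g|$ is the same at these two points. Thus $\dim_E(\cF,\Delta)=1$. For $\phi(u)=(1+u)/2$ the loss is the squared loss, and the exponentially weighted average has $\Upsilon=O(\log T)$. So the original radius is $\beta=O(\log T)$, and a bound in terms of $\dim_E(\cF,\Delta)$ would allow only polylogarithmically many queries.

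Now present $x_t=t$. The functions $f^{(t)}$ and $f^\star$ agree on all earlier contexts, so $f^\star\in\cF_t$ implies $f^{(t)}\in\cF_t$ and $\cA_t=\{1,2\}$. By Lemma~\ref{lem:conf}, with probability at least $5/6$ the algorithm queries in all $T$ rounds.

\end{document}
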